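# Tight Limits of Long-Term Power Design for Over-the-Air Federated Learning With Normalized Gradients, Quadratic Losses and a Static Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—Long-term designs for over-the-air federated learning (FL) spread an energy budget unevenly over $T$ communication rounds, usually according to the "later-is-better" principle. We determine how much they can gain when gradients are normalized by their current energy before transmission. We assume a static channel, aligned aggregation, a constant learning rate and a power schedule fixed in advance. For quadratic losses with time-invariant sampling noise on which equal power is mean-square stable, the largest factor by which any schedule reduces the optimality gap of equal power is $\Theta(\min\{B,\ln T\}\,T^2/\ln^2T)$. Here $B\ge2$ is the permitted peak-to-average power ratio, and the constants are absolute. The schedule attaining this order spends extra power at both ends of training. We also show that later-is-better can fail systematically: on every quadratic loss with exact gradients and an isotropic initial error, a nondecreasing schedule is never better than its time reversal. Finally, we construct a non-quadratic strongly convex loss on which every nondecreasing schedule retains a constant fraction of the initial gap, while a nonincreasing schedule reduces it exponentially.

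## I. Introduction

Federated learning (FL) trains a shared model by repeatedly collecting gradients from edge devices, which makes the uplink a major cost. Over-the-air computation (AirComp) reduces this cost by letting the channel add the gradients, and an intelligent reflecting surface (IRS) can strengthen the weak links that limit the accuracy of the sum. It then remains to decide how the devices should divide their energy among the rounds.

A prevailing answer is that later rounds deserve more. Xu and Wang [2] observed this for client selection, and Shen *et al.* [3] formulated it as the *later-is-better* principle. Cao *et al.* [4] optimized AirComp power across rounds through a convergence bound. Zhao *et al.* [1] developed offline and online long-term designs for IRS-assisted FL. Their bound on the optimality gap weights the error of round $t$ by $(1-\mu\alpha)^{T-t}$, where $\mu$ is the Polyak–Łojasiewicz constant and $\alpha$ the learning rate. On a static channel, their experiments favor ascending power over both equal and descending power. The same preference appears in batch size scheduling with additive noise [5], although early rounds have also been found critical in FL experiments [6].

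However, an upper bound cannot tell how much long-term design is able to gain. The normalization in [1] also introduces a feedback that the designs leave out. Gradients are scaled by their current size, so the receiver noise is multiplied by that size on recovery. An error made now therefore changes the variance of later errors. The true gap is then a polynomial of degree $T$ in the inverse powers, and comparing two schedules term by term gives only an exponential bound.

In this paper, we analyze the true gap. To isolate the effect of timing, we use a static channel with aligned aggregation, a constant learning rate and schedules fixed in advance. Our contributions are as follows.

- We prove a lower bound on the gap of every schedule. For quadratic losses with time-invariant sampling noise and stable equal power, no schedule beats equal power by more than $O(\min\{B,\ln T\}\,T^2/\ln^2T)$, where $B$ is the peak-to-average ratio. The constant is independent of the dimension, spectrum, initial point and noise levels.
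- We attain this order for every $B\ge2$, on a quadratic loss with condition number two. Without a peak constraint the exact order is thus $T^2/\ln T$, and on the same instance every nondecreasing schedule loses a factor $\Omega(T)$.
- We give a sufficient condition for each direction of the comparison between an ascending schedule and its reversal on quadratic losses. With exact gradients and an isotropic initial error, the descending order is always at least as good.
- We show that the polynomial limit does not extend to all smooth strongly convex losses, for which descending power can be exponentially better than every ascending schedule.

Our starting point is the renewal description of stochastic gradient descent on least squares [7], and in particular the expansion over noise insertions of Velikanov *et al.* [8]. We also use Jensen's inequality under a stationary law, an idea behind the spectral radius inequalities of Kingman [9] and Friedland and Karlin [10]. Those inequalities concern exponential rates. The new work here is a sharp finite-horizon estimate that is uniform over all spectra. We know of no earlier result of this kind.

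Section II describes the system, and Section III derives the exact gap. Section IV presents the performance limits, Section V gives the constructions, and Section VI concludes.

*Notation:* We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. Also, $x_+=\max\{x,0\}$, $0^0=1$ and $T\ge2$.

## II. System Model

### A. Federated Learning Procedure

A base station and $K$ devices minimize a loss $F$ on $\mathbb R^d$ with minimizer $\mathbf w^*$. In round $t$, device $k$ computes $\mathbf g_k^{(t)}=\nabla F(\mathbf w^{(t)})+\boldsymbol\xi_k^{(t)}$, where $\boldsymbol\xi_k^{(t)}$ is the sampling error. The gradients are *exact* if all sampling errors vanish. Let

$$\bar{\mathbf g}^{(t)}=\frac1K\sum_k\mathbf g_k^{(t)},\qquad \gamma^{(t)}=\frac1K\sum_k\|\mathbf g_k^{(t)}\|^2 .$$

The base station estimates $\bar{\mathbf g}^{(t)}$ and broadcasts the estimate without error. The initial point may be random, with finite second moments and independent of all later noise.

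### B. Over-the-Air Aggregation

Device $k$ sends $b_k^{(t)}\mathbf g_k^{(t)}/\sqrt{\gamma^{(t)}}$, or zero if $\gamma^{(t)}=0$. This idealizes the two normalizations of [1], which use an estimated norm bound and the current gradient variances, respectively.

The IRS phases are fixed, and $\mathbf h_k$ denotes the resulting static channel of device $k$. The receive beamformer $\mathbf m^{(t)}$ has a fixed unit direction $\hat{\mathbf m}$. The devices align their signals, so that $(\mathbf m^{(t)})^{\mathrm H}\mathbf h_kb_k^{(t)}=1$. The receiver noise has independent $\mathcal{CN}(0,\sigma_z^2)$ entries. Taking the real part of the beamformer output and multiplying by $\sqrt{\gamma^{(t)}}/K$ gives

$$\mathbf w^{(t+1)}=\mathbf w^{(t)}-\alpha\Big(\bar{\mathbf g}^{(t)}+\sqrt{\frac{\gamma^{(t)}}{d\,p_t}}\;\mathbf n^{(t)}\Big),\tag{1}$$

where the $\mathbf n^{(t)}$ are independent standard Gaussian vectors and $p_t=2K^2/(d\sigma_z^2\|\mathbf m^{(t)}\|^2)$.

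Every $|b_k^{(t)}|^2$ is proportional to $p_t$. The constraints $|b_k^{(t)}|^2\le dP^{\max}$ and $\sum_t|b_k^{(t)}|^2\le TdP^{\rm avg}$ therefore become

$$0<p_t\le BP,\qquad\sum_{t=1}^Tp_t\le TP,\tag{2}$$

with $P=2K^2P^{\rm avg}\min_k|\hat{\mathbf m}^{\mathrm H}\mathbf h_k|^2/\sigma_z^2$ and $B=P^{\max}/P^{\rm avg}\in[1,\infty]$. The IRS enters only through $P$, so our bounds apply to every fixed phase configuration.

## III. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

**Assumption 1 (Quadratic loss).** $F$ is quadratic, its Hessian $\mathbf H$ has eigenvalues $\lambda_1,\dots,\lambda_d\in(0,L]$, and $0<\alpha\le1/L$.

**Assumption 2 (Unbiased estimation).** Given the past, the sampling errors have zero mean, $\frac1K\sum_k\mathbb E\|\boldsymbol\xi_k^{(t)}\|^2=\zeta^2$, and their average has covariance $\boldsymbol\Sigma$. Neither $\zeta$ nor $\boldsymbol\Sigma$ depends on the round or on the past.

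We work in an eigenbasis of $\mathbf H$ and call its coordinates *modes*. Put

$$a_i=\alpha\lambda_i,\qquad r_i=(1-a_i)^2,\qquad c_i=\frac{a_i^2}{dP},\qquad q_t=\frac P{p_t},$$

$$C_j=\sum_ic_ir_i^j,\qquad W_j=\sum_i\frac{c_i}{a_i}r_i^j .$$

Let $x_i^{(t)}=\frac12\lambda_i\mathbb E(w_i^{(t)}-w_i^*)^2$, and let $G(\mathbf p)=\mathbb EF(\mathbf w^{(T+1)})-F(\mathbf w^*)$ be the optimality gap. Over a noiseless channel, denote the gap by $G_0$ and the value of $\frac\alpha2\mathbb E\gamma^{(j+1)}$ by $f_j$.

**Lemma 1 (Exact Optimality Gap).** Under Assumptions 1 and 2,

$$G(\mathbf p)=G_0+\sum_{1\le s\le t\le T}f_{s-1}Z(s,t)W_{T-t},\tag{3}$$

where

$$Z(s,t)=\sum_{M\ge1}\ \sum_{s=s_1<\dots<s_M=t}\ \prod_{l=1}^Mq_{s_l}\prod_{l=1}^{M-1}C_{s_{l+1}-s_l-1}.$$

Moreover, $\tilde f_j\le f_j\le2\tilde f_j$, where $\tilde f_j=\sum_ia_ix_i^{(1)}r_i^j+\alpha\zeta^2/2$.

*Proof.* See Appendix A. ∎

### B. Problem Formulation

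A deterministic schedule $\mathbf p$ is *feasible* if it satisfies (2). Budgets imposed on shorter periods, as in [1], only restrict this set. The ideal long-term design solves

$$(\mathrm P):\qquad\min_{\mathbf p}\ G(\mathbf p)\quad\text{s.t. (2)}.$$

The isolated design spends the average budget in every round, that is, $\bar{\mathbf p}=(P,\dots,P)$. We compare the two under the following condition.

**Assumption 3 (Stable isolated design).**

$$\sum_i\frac{c_i}{1-r_i}=\frac1{dP}\sum_i\frac{a_i}{2-a_i}\le1 .$$

This says that the second-moment recursion under equal power has spectral radius at most one. It holds whenever $P\ge\alpha L$, and in particular whenever $P\ge1$.

## IV. Performance Limits of Long-Term Design

### A. Lower Bound for Every Schedule

**Theorem 1 (Limit of Long-Term Design).** Under Assumptions 1–3, every feasible schedule satisfies

$$G(\bar{\mathbf p})\ \lesssim\ \min\{B,\ln T\}\,\frac{T^2}{\ln^2T}\;G(\mathbf p).\tag{4}$$

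*Proof.* See Appendix B. ∎

Thus, even with full knowledge of the loss, solving (P) changes $\frac1T\ln G$ by only $O(\ln T/T)$. In this setting, power scheduling cannot improve the exponential rate of the isolated design.

**Remark 1.** With exact gradients, the bound extends to online and noncausal power rules in a large-model limit. Fix $T$, replace every mode by $n$ copies, and divide its initial error among them. Within each group of copies, the error is a linear combination of the initial error and the $T$ noise vectors. For any $\epsilon\in(0,1)$, with probability tending to one as $n\to\infty$, the Gram matrix of these vectors lies between $1-\epsilon$ and $1+\epsilon$ times its diagonal mean, given the initial error. On this event, induction on $t$ puts the realized gap within factors $(1\pm\epsilon)^{T+1}$ of (3), simultaneously for all schedules. Hence (4) holds with probability tending to one for the realized gap of any rule that obeys (2) on every run.

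### B. Ascending Versus Descending Power

We next analyze the experiment of [1] in which an ascending power sequence is reversed. Write $\mathbf p^{\rm rev}=(p_T,\dots,p_1)$.

**Theorem 2 (Reversal).** Let Assumptions 1 and 2 hold, and let $\mathbf p$ be nondecreasing. If

$$f_uW_v\ge f_vW_u\qquad\text{for all }0\le u<v<T,\tag{5}$$

then $G(\mathbf p^{\rm rev})\le G(\mathbf p)$. If all inequalities in (5) are reversed, so is the conclusion. In particular:

1. Suppose that the gradients are exact and that $\mathbb E(\mathbf w^{(1)}-\mathbf w^*)(\mathbf w^{(1)}-\mathbf w^*)^{\mathrm T}$ is a positive multiple of $\mathbf I$. Then $G(\mathbf p^{\rm rev})\le G(\mathbf p)$, strictly unless $\mathbf p$ is constant or $\mathbf H$ is a multiple of $\mathbf I$.
2. If $\mathbf w^{(1)}=\mathbf w^*$, then $G(\mathbf p)\le G(\mathbf p^{\rm rev})$.

*Proof.* See Appendix C. ∎

Early errors have more time to decay, as measured by $W$. They are also larger when early gradients are larger, as measured by $f$. Condition (5) says that the second effect dominates. Later-is-better is therefore correct when sampling noise alone drives the error, and it is reversed for exact gradients with an isotropic start. This is consistent with the convergence bound in [1], whose error terms themselves depend on the schedule.

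## V. Constructed Examples

### A. Tightness for Quadratic Losses

Let $d=T^2+1$ and $\alpha=1$. The Hessian has eigenvalue $1$ with multiplicity $d-1$ and eigenvalue $1/2$ with multiplicity one. The gradients are exact, the initial gap is one, and the initial error lies in the first eigenspace. Set

$$\ell=\lceil\log_2T\rceil,\qquad\beta=e^{-12\ell/T},\qquad P=\frac{4(d-1)}{d\beta}.$$

Since $P\ge1$, Assumptions 1–3 hold.

**Theorem 3 (Tightness).** For all sufficiently large $T$ and all $B\ge2$, this instance has a feasible schedule $\mathbf p^\circ$ with

$$G(\bar{\mathbf p})\gtrsim\min\{B,\ln T\}\frac{T^2}{\ln^2T}\,G(\mathbf p^\circ).$$

Moreover, every nondecreasing feasible $\mathbf p$ satisfies

$$G(\mathbf p)\gtrsim\min\{B,\ln T\}\frac T{\ln T}\,G(\mathbf p^\circ).$$

*Proof.* See Appendix D. ∎

The schedule $\mathbf p^\circ$ raises the power in the first and last $O(\ln T)$ rounds. The first increase suppresses the initial error before it leaks into the slow mode. The second prevents the slow mode from refilling the fast ones at the end. For the 3 dB peak-to-average ratio simulated in [1], taken as $B=2$, the largest gain is $\Theta(T^2/\ln^2T)$.

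### B. Exponential Gain for a Non-Quadratic Loss

Consider

$$F(\mathbf w)=\tfrac18\|\mathbf w\|^2+\tfrac38(\|\mathbf w\|-1)_+^2 .$$

This loss is $1$-smooth and $\frac14$-strongly convex, so it meets the smoothness and Polyak–Łojasiewicz assumptions of [1].

**Theorem 4 (Exponential Separation).** Use exact gradients, $\alpha=P=1$, $B\ge2$ and $\|\mathbf w^{(1)}\|=4T$. There is an absolute constant $C$ such that the following holds for $T\ge C$ and $d\ge CT$. Every nondecreasing feasible schedule has $G(\mathbf p)\ge F(\mathbf w^{(1)})/64$, whereas some nonincreasing feasible schedule has $G(\mathbf p)\le5(3/4)^TF(\mathbf w^{(1)})$.

*Proof.* See Appendix E. ∎

Since $P=1$ satisfies Assumption 3 for every quadratic loss, Assumption 1 cannot be relaxed to smoothness and strong convexity in Theorem 1.

## VI. Conclusion

For aligned AirComp with normalized gradients on a static channel, we have found the exact order of the largest gain of long-term over isolated power design on quadratic losses with a stable isolated design. We have also shown that descending power is at least as good as ascending power on a broad class of quadratic problems, and exponentially better on one strongly convex problem. The analysis does not cover fading, deliberate misalignment or jointly tuned learning rates.

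## Appendix A: Proof of Lemma 1

Put $\psi_t=\frac\alpha2\mathbb E\gamma^{(t)}=\sum_ia_ix_i^{(t)}+\alpha\zeta^2/2$ and $\sigma_i=\alpha a_i\Sigma_{ii}/2$. Squaring (1) coordinatewise, the cross terms vanish in expectation, and

$$x_i^{(t+1)}=r_ix_i^{(t)}+\sigma_i+\frac{c_i}{a_i}q_t\psi_t.\tag{6}$$

Unrolling (6) gives

$$\psi_t=f_{t-1}+\sum_{s<t}C_{t-s-1}q_s\psi_s,\qquad G(\mathbf p)=G_0+\sum_tW_{T-t}q_t\psi_t .$$

Repeated substitution of the first identity into the second proves (3).

Setting $\mathbf q=\mathbf 0$ in (6) gives $f_j=\tilde f_j+\sum_ia_i\sigma_i(1-r_i^j)/(1-r_i)$. Since $a_i\le1-r_i$, $a_i\le1$ and $\operatorname{tr}\boldsymbol\Sigma\le\zeta^2$, the last sum is at most $\alpha\zeta^2/2\le\tilde f_j$. ∎

## Appendix B: Proof of Theorem 1

The gap is continuous in $\alpha$, and decreasing $\alpha$ preserves Assumptions 1–3. We may therefore assume that all $r_i>0$.

*1) Reduction to paths.* A *block* $(i,j)$ has mode $i$, rate $r_i$, length $j+1\ge1$ and weight $c_ir_i^j$. A *path* consists of a delay of $j_0\ge0$ rounds followed by blocks $(i_1,j_1),\dots,(i_M,j_M)$, $M\ge1$, with total length $T$. Let $s_l$ be the first round of block $l$, and put $R_i=1/(1-r_i)$. For $\rho\in(0,1]$, define

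$$J(\mathbf q)=\sum_{\rm paths}\rho^{j_0}R_{i_M}\prod_{l=1}^Mc_{i_l}r_{i_l}^{j_l}q_{s_l}.$$

Since $R_i\le1/a_i\le2R_i$, Lemma 1 shows that $G(\mathbf p)-G_0$ is within a factor of four of a nonnegative combination of such sums. The values of $\rho$ lie in $\{r_1,\dots,r_d,1\}$, and the coefficients do not depend on $\mathbf p$.

Let $b=\max\{1,\max_t1/q_t\}\le\min\{B,T\}$ and $\Lambda=(b+\ln T)/4$. We will prove, for every $\rho$, that

$$J(\mathbf 1)\lesssim\Big(\frac{bT^2}{\Lambda^2}+T^{3/2}\Big)J(\mathbf q).\tag{7}$$

This implies (4), because $b/(b+\ln T)^2\le\min\{B,\ln T\}/\ln^2T$ and $T^{3/2}\lesssim T^2/\ln^2T$.

The budget is used through the inequality

$$D:=\sum_{t=2}^T\ln q_t\ge b/2-2.\tag{8}$$

To verify it, put $v_t=1/q_t$ and write $\ln q_t=(1-v_t)+(v_t-1-\ln v_t)$. The second term is nonnegative, and $\sum_{t\ge2}(1-v_t)\ge v_1-1$ by (2). If $b=v_1$, then $D\ge b-1$. If $b=v_t$ for some $t\ge2$, then $D\ge b-2-\ln b\ge b/2-2$. Otherwise $b=1$ and $D\ge0$.

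*2) Choice of a threshold.* Put $\eta=1+1/T$, $\theta=e^{-\Lambda/T}$ and $\delta=1-\theta$. Since $\Lambda\le T/2$, we have $\delta\ge\Lambda/(2T)$. For $y>0$, define

$$\Psi(y)=\sum_{i:\,r_i\le y}\frac{c_i}{\eta y-r_i}.$$

Let $y_*=\sup\{y:\Psi(y)\ge\theta\}$, with $y_*=0$ if the set is empty. The function $\Psi$ is right-continuous, jumps only upward, and vanishes at infinity. Hence $\Psi(y)\le\theta$ for $y>y_*$, and $\Psi(y_*)=\theta$ if $y_*>0$.

Let $U_n(y)$ be the total weight of block sequences of length $n$ whose rates are all at most $y$, with $U_0(y)=1$. For positive $y\ge y_*$, summing a geometric series gives

$$\sum_{n\ge0}\frac{U_n(y)}{(\eta y)^n}=\frac1{1-\Psi(y)}\le\frac1\delta,\qquad\sum_{n\le T}\frac{U_n(y)}{y^n}\le\frac e\delta.\tag{9}$$

Call a path *slow* if $y=\max\{\rho,r_{i_1},\dots,r_{i_M}\}$ exceeds $y_*$, and *fast* otherwise. Accordingly, write $J(\mathbf 1)=J_{\rm slow}+J_{\rm fast}$.

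*3) Slow paths.* The one-block paths contribute

$$J_{\rm one}=\sum_i\sum_{j=0}^{T-1}\rho^{T-1-j}c_iR_ir_i^j$$

to $J(\mathbf 1)$. Since $q_t\ge1/b$, we have $J_{\rm one}\le bJ(\mathbf q)$.

First consider slow paths with $y=\rho$. Fix the last block $(i,j)$. If the preceding blocks have total length $n$, the delay contributes $\rho^{T-1-j}\rho^{-n}$. By (9), these paths contribute at most $(e/\delta)J_{\rm one}$.

In every other slow path, mark a block whose mode $i$ has $r_i=y$. Then $R_{i_M}\le R_i$. Fix $i$ and $j_0$, and let $n,n'$ be the total lengths of the blocks before and after the marked one. The marked block has weight $c_ir_i^{T-1-j_0}r_i^{-n-n'}$. Applying (9) twice bounds these paths by $(e/\delta)^2J_{\rm one}$. Thus

$$J_{\rm slow}\lesssim\frac{bT^2}{\Lambda^2}J(\mathbf q).\tag{10}$$

*4) A lower bound on $J(\mathbf q)$.* If there are no fast paths, (7) follows. Otherwise $y_*\ge\rho>0$. From now on, sums over modes are restricted to $r_i\le y_*$. Put $z=\eta y_*$ and

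$$\tau_0=\frac z{z-\rho},\qquad\tau_i=\frac z{z-r_i},\qquad\pi_i=\frac{c_i\tau_i}{\theta z},\qquad\bar\tau=\sum_i\pi_i\tau_i,\qquad\nu_i=\frac{\pi_i\tau_i}{\bar\tau}.$$

Then $\pi$ and $\nu$ are probability vectors, all of $\tau_0,\tau_i,\bar\tau$ lie in $[1,T+1]$, and

$$c_ir_i^j=\theta z^{j+1}\pi_i\tau_i^{-1}(1-1/\tau_i)^j.\tag{11}$$

Generate a random path $\omega$ with no delay as follows. The mode in round 1 has law $\nu$. In each later round, if the current mode is $i$, start a new block with probability $1/\tau_i$ and draw its mode from $\pi$.

Because $\nu_i(1-1/\tau_i)+\pi_i/\bar\tau=\nu_i$, the mode has law $\nu$ in every round. Each round $t\ge2$ therefore starts a block with probability $1/\bar\tau$. The probability of a given path is

$$\Pr(\omega)=\frac{\tau_{i_1}\tau_{i_M}}{\bar\tau}\prod_{l=1}^M\pi_{i_l}\tau_{i_l}^{-1}(1-1/\tau_{i_l})^{j_l}.\tag{12}$$

For $0\le h\le j_1$, replace the first $h$ rounds of $\omega$ by a delay and shorten its first block accordingly. Distinct pairs $(\omega,h)$ give distinct paths. The factor $q_{s_1}$ remains at least $1/b$. The rest of the weight is multiplied by $(\rho/r_{i_1})^h\ge(1-1/\tau_0)^h$, and

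$$\sum_{h=0}^{j_1}(1-1/\tau_0)^h\ge\tau_0\big(1-e^{-(j_1+1)/(T+1)}\big)\ge\frac{\tau_0(j_1+1)}{2(T+1)}.$$

Combining this with (11) and (12),

$$J(\mathbf q)\gtrsim\frac{z^T\tau_0\bar\tau}{bT}\ \mathbb E\Big[\frac{j_1+1}{\tau_{i_1}}\cdot\frac{R_{i_M}}{\tau_{i_M}}\cdot\theta^M\cdot\prod_{l\ge2}q_{s_l}\Big].\tag{13}$$

We apply Jensen's inequality and bound the mean logarithms of the four factors.

- For $x<1/2$, we have $x\tau_{i_1}<T$, and a union bound gives $\Pr(j_1+1\le x\tau_{i_1})\le x$. This probability is thus at most $2x$ for all $x>0$, so the first mean is at least $-1-\ln2$.
- The second mean is $\ln Y$, where $Y=\prod_i(R_i/\tau_i)^{\nu_i}$.
- Since $\mathbb EM=1+(T-1)/\bar\tau$, the third mean is at least $-1/2-\Lambda/\bar\tau$.
- The fourth mean is $D/\bar\tau$.

By (8), $D-\Lambda\ge\Lambda-\frac12\ln T-2$. Also $\bar\tau e^{\Lambda/\bar\tau}\ge\Lambda$. Therefore

$$J(\mathbf q)\gtrsim\frac{z^T\tau_0\Lambda Y}{bT}\,T^{-1/(2\bar\tau)}.\tag{14}$$

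*5) Fast paths when $z\ge1$.* Here $R_i/\tau_i=(1-r_i/z)/(1-r_i)\ge1$, so $Y\ge1$.

By Assumption 3, $\sum_jC_j\le1$. Consider independent lengths that equal $j+1$ with probability $C_j$ and are infinite with the remaining probability. Summed over all modes, the last-block factor $c_iR_ir_i^j$ equals $\sum_{j'\ge j}C_{j'}$. For fixed $j_0$, the sum over all block sequences in $J(\mathbf 1)$ is therefore the probability that the first partial sum to reach or exceed $T-j_0$ is finite. Hence

$$J(\mathbf 1)\le\sum_{j_0<T}\rho^{j_0}\le z^T\tau_0 .$$

By (14) and $b\le4\Lambda$, we obtain $J(\mathbf 1)\lesssim T^{3/2}J(\mathbf q)$, which gives (7).

*6) Fast paths when $z<1$.* By (11),

$$J_{\rm fast}=z^T\sum_{j_0+n+j=T-1}(1-1/\tau_0)^{j_0}\cdot\frac{U_n(y_*)}{z^n}\cdot V_j,$$

where $V_j=\theta\sum_i\pi_iR_i\tau_i^{-1}(1-1/\tau_i)^j$. The three sequences have sums $\tau_0$, $1/\delta$ and $\theta X$, with $X=\sum_i\pi_iR_i$.

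The first and third sequences are nonincreasing, and so is the second. To see this, let $\mathbf u=(\sqrt{c_i})_i$ and $\mathbf A=\operatorname{diag}(r_i)+\mathbf u\mathbf u^{\mathrm T}$. Then $U_n(y_*)=\mathbf u^{\mathrm T}\mathbf A^{n-1}\mathbf u$ for $n\ge1$. The inequality $\sum_ic_i/(z-r_i)\le1$ and Cauchy–Schwarz give $\mathbf 0\preceq\mathbf A\preceq z\mathbf I$. It also gives $U_1(y_*)\le z$, and monotonicity follows.

In each term, one of $j_0+1$, $n+1$ and $j+1$ is at least $T/3$. The corresponding factor is then at most $3/T$ times the sum of its sequence. Consequently,

$$J_{\rm fast}\le\frac{9z^T\tau_0X}{T\delta}\lesssim\frac{z^T\tau_0X}{\Lambda}.\tag{15}$$

It remains to compare $X$ and $Y$. We have $R_i=\varphi(\tau_i)$, where $\varphi(\tau)=\tau/((1-z)\tau+z)$. This function is concave and increasing, and $\varphi(\tau)/\tau$ is decreasing. Hence

$$X\le\varphi(\bar\tau),\qquad\frac{R_i}{\tau_i}\ge\frac{\varphi(\bar\tau+\tau_i)}{\bar\tau+\tau_i}\ge\frac{\varphi(\bar\tau)}{\bar\tau+\tau_i},$$

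so $X/Y\le\prod_i(\bar\tau+\tau_i)^{\nu_i}$.

Put $Q=2e(T+1)$. The function $\tau\ln(Q/(\bar\tau+\tau))$ is increasing on $[1,T+1]$, because the logarithm is at least one there. Thus

$$\sum_i\nu_i\ln\frac Q{\bar\tau+\tau_i}=\frac1{\bar\tau}\sum_i\pi_i\tau_i\ln\frac Q{\bar\tau+\tau_i}\ge\frac1{\bar\tau}\ln\frac Q{\bar\tau+1}\ge\frac{\ln T}{\bar\tau}-1 .$$

It follows that $X/Y\lesssim T^{1-1/\bar\tau}$. Dividing (15) by (14) now gives

$$\frac{J_{\rm fast}}{J(\mathbf q)}\lesssim\frac{bT^2}{\Lambda^2}\,T^{-1/(2\bar\tau)}\le\frac{bT^2}{\Lambda^2}.$$

Together with (10), this proves (7). ∎

## Appendix C: Proof of Theorem 2

Reversing the schedule replaces $Z(s,t)$ by $Z(T+1-t,T+1-s)$. Pairing every interval with its mirror image in (3), we obtain

$$G(\mathbf p)-G(\mathbf p^{\rm rev})=\sum_{\substack{s\le t\\ s-1<T-t}}\big[Z(s,t)-Z(T+1-t,T+1-s)\big]\big[f_{s-1}W_{T-t}-f_{T-t}W_{s-1}\big].$$

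The mirror image is also a translate of $[s,t]$ to the right. Since $\mathbf q$ is nonincreasing, the first bracket is nonnegative. The sign of the second is given by (5) or its reverse, which proves the general statement.

In case 1, $x_i^{(1)}$ is proportional to $a_i$ and $\zeta=0$. Hence $f_uW_v-f_vW_u$ is a positive multiple of

$$\sum_{i,k}a_ia_k(a_i-a_k)\,r_i^ur_k^u\,\big(r_k^{v-u}-r_i^{v-u}\big).$$

Every term is nonnegative, because $a_i>a_k$ implies $r_i<r_k$. For $u=0$, the sum is positive unless all eigenvalues agree. The term $s=t=1$ in the pairing has first bracket $q_1-q_T$, which gives the strict inequality.

In case 2, $f_j$ is nondecreasing by Appendix A, and $W_j$ is nonincreasing. The reverse of (5) follows. ∎

## Appendix D: Proof of Theorem 3

Let $X_t$ and $Y_t$ be $4^t$ times the expected losses in the first and second eigenspaces after $t$ rounds. Put $\beta_t=\beta q_t$ and $\varepsilon=1/(2T^2)$. By (6),

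$$X_t=\beta_t(X_{t-1}+Y_{t-1}/2),\qquad Y_t=Y_{t-1}+\varepsilon X_t,$$

with $X_0=1$, $Y_0=0$ and $4^TG=X_T+Y_T$. Writing $\Pi(s,t)=\prod_{j=s}^t\beta_j$, we have

$$X_t=\Pi(1,t)+\frac12\sum_{s=1}^tY_{s-1}\Pi(s,t).\tag{16}$$

Let $n=\lfloor T/(12\ell)\rfloor$, so that $\beta^j\ge1/e$ for $j\le n$. Every prefix of a nondecreasing feasible schedule has mean at most $P$. The arithmetic–geometric mean inequality then gives $\Pi(1,t)\ge\beta^t$. Hence $Y_t\ge\varepsilon n/e$ for $t\ge n$, and $4^TG(\mathbf p)\ge\varepsilon n/e$. For equal power, keeping the last $n$ terms of (16) also gives $4^TG(\bar{\mathbf p})\ge\varepsilon n^2/(2e^2)$.

Now put $b=\min\{B,\ell\}$, and define

$$p_t^\circ=\begin{cases}bP,&t=1,\\ 2P,&2\le t\le\ell+1\ \text{ or }\ t>T-\ell,\\ e^{-4\ell/T}P,&\text{otherwise.}\end{cases}$$

The raised rounds cost at most $3\ell P$ extra, while the others save $(4-o(1))\ell P$. The schedule is therefore feasible for large $T$.

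It has $\beta_1\le1/b$, $\beta_t\le1/2$ in the other raised rounds, and $\beta_t=e^{-8\ell/T}$ elsewhere. Since $T2^{-\ell}\le1$, for large $T$ we have

$$\sum_t\Pi(1,t)\le\frac3b,\qquad\sum_s\Pi(s,T)\le2,\qquad\Pi(1,T)\le T^{-7}.$$

Summing (16), with $Y_s\le Y_T$ and $\Pi(s,t)\le1$, gives

$$Y_T\le\frac{3\varepsilon}b+\frac{\varepsilon T^2}2Y_T=\frac{3\varepsilon}b+\frac{Y_T}4 .$$

Thus $Y_T\le4\varepsilon/b$, and (16) gives $X_T\le T^{-7}+Y_T$. Consequently $4^TG(\mathbf p^\circ)\le9\varepsilon/b$ for large $T$. The two ratios are at least $bn^2/(18e^2)$ and $bn/(9e)$, respectively. ∎

## Appendix E: Proof of Theorem 4

We have $\|\mathbf w\|^2/8\le F(\mathbf w)\le\|\mathbf w\|^2/2$. Also $\nabla F(\mathbf w)=h\mathbf w$, where $h=h(\|\mathbf w\|)\in[1/4,1]$ satisfies $h\|\mathbf w\|\ge\|\mathbf w\|-1$ and equals $1/4$ on the unit ball. The update is

$$\mathbf w^{(t+1)}=(1-h)\mathbf w^{(t)}-\frac{h\|\mathbf w^{(t)}\|}{\sqrt{dp_t}}\,\mathbf n^{(t)}.\tag{17}$$

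*Nondecreasing schedules.* Let $m_t=\mathbb E\|\mathbf w^{(t)}\|$ and $\chi=\mathbb E\|\mathbf n^{(t)}\|/\sqrt d$. The Gaussian Poincaré inequality gives $\chi^2\ge1-1/d$. By symmetry of the noise and the triangle inequality,

$$m_{t+1}\ge\chi p_t^{-1/2}(m_t-1).$$

Put $\Pi_t=\prod_{s\le t}\chi p_s^{-1/2}$, with $\Pi_0=1$. Every prefix has mean power at most one, so $\Pi_t\ge\chi^T\ge1/2$ when $d\ge T$. Hence $m_{t+1}/\Pi_t\ge m_t/\Pi_{t-1}-2$, and $m_{T+1}\ge\frac12(4T-2T)=T$. Therefore $G(\mathbf p)\ge T^2/8\ge F(\mathbf w^{(1)})/64$.

*A nonincreasing schedule.* Take $p_t=2$ for $t\le\lfloor T/3\rfloor$ and $p_t=1/2$ afterward, which is feasible. Call round $t$ *good* if $\|\mathbf n^{(t)}\|^2\le1.01d$ and the component of $\mathbf n^{(t)}$ along $\mathbf w^{(t)}$ has magnitude at most $\sqrt d/50$. By Gaussian and chi-square tail bounds, each round fails to be good with probability at most $3e^{-cd}$, for an absolute $c>0$.

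In a good round, (17) gives

$$\frac{\|\mathbf w^{(t+1)}\|^2}{\|\mathbf w^{(t)}\|^2}\le(1-h)^2+\frac{h^2}{p_t}+\frac1{16}.$$

The right side is at most $3/4$ if $p_t=2$, or if $p_t=1/2$ and $h=1/4$. For large $T$, we have $16T^2(3/4)^{\lfloor T/3\rfloor}\le1$. If all rounds are good, the iterate thus enters the unit ball before the power drops and then stays there. On this event the final loss is at most $4(3/4)^TF(\mathbf w^{(1)})$.

In every round, $\|\mathbf w^{(t+1)}\|\le\|\mathbf w^{(t)}\|(1+\sqrt{2/d}\,\|\mathbf n^{(t)}\|)$. Hence $\mathbb E\|\mathbf w^{(T+1)}\|^4\le C_1^T\|\mathbf w^{(1)}\|^4$ for an absolute constant $C_1$. By Cauchy–Schwarz, the event that some round is not good contributes at most

$$4C_1^{T/2}(3Te^{-cd})^{1/2}F(\mathbf w^{(1)}).$$

For $d\ge CT$ with $C$ large enough, this is at most $(3/4)^TF(\mathbf w^{(1)})$. ∎
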